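# Identifiability by Common Derivation Is Undecidable: A Limit of Do-Calculus in Causal Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction leaves several causal graphs possible. The usual way to identify an effect under this uncertainty is to find one do-calculus derivation that is valid in all of them. Yvernes et al. (2026) call this identifiability by common derivation (ICD), and leave open how to decide it and what its complexity is. We prove that ICD is undecidable. This holds for explicit lists of at most $k$ directed acyclic graphs, where $k$ is an absolute constant, with no hidden variables, one treatment and one outcome. It holds even when one given covariate is a valid adjustment set in every graph, so that the identifying formula is known and only its derivability is in question. Consequently, common derivations have no computable length bound, their absence has no complete system of checkable certificates, and atomic completeness of a calculus does not by itself yield a decision procedure.

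## 1 Introduction

Causal identification asks whether an interventional distribution $P(y\mid \mathrm{do}(x))$ can be computed from observational data. For one known graph, do-calculus answers this question completely (Pearl, 1995; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). A polynomial-time algorithm decides whether a derivation exists, and a graphical obstruction, the hedge, certifies failure.

Often the graph is only known to belong to a collection. A common response is to determine which applications of do-calculus are valid throughout the collection, and to reason with those alone. A calculus that captures exactly these applications is called *atomically complete*. Such calculi are known for Markov equivalence classes (Jaber et al., 2022) and for cluster graphs (Anand et al., 2023; Yvernes et al., 2025). Yvernes et al. (2026) place the resulting notion, ICD, in a hierarchy with identifiability by common adjustment (ICA) and identifiability through graphs (IG). They show that ICA does not imply ICD, and they list the complexity of ICD as an open problem.

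Related work approaches this problem from several sides. Hyttinen et al. (2015) search for derivations over a class of graphs, and Tikka et al. (2021) search over several data sources. Tikka (2026) checks whether a given derivation transfers to another graph, while Freni et al. (2026) verify a given formula. Kivva et al. (2026) show that do-calculus is incomplete when only some marginals are observed. Undecidability is known for conditional independence implication (Li, 2023; Kühne and Yashfe, 2022), even when the premises come from two Bayesian networks (Li, 2024). That result concerns the consequences of *pooling* the independences of several graphs. ICD uses only the separations that the graphs *share*, and each of these can be checked directly.

We show that combining these shared separations is enough to simulate any computation. Our contributions are the following:

- We prove that ICD is undecidable, and complete among recursively enumerable problems. This holds for boundedly many fully observed DAGs that satisfy ICA.
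- We show that the undecidability persists if any further valid identities of probability theory are allowed as manipulations.
- We deduce that:
  - the size of a shortest common derivation has no computable bound;
  - every terminating sound search misses some common derivations;
  - ICD has no complete analogue of the hedge.

Section 2 fixes the definitions, Section 3 states the main theorem, and Section 4 gives the construction. Section 5 discusses consequences and limitations, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Graphs and Do-Calculus

**Graphs.** We use acyclic directed mixed graphs (ADMGs) and d-separation. A DAG is an ADMG without bidirected edges. We write $a\Rightarrow b$ when both $a\to b$ and $a\leftrightarrow b$ are present. The graph $\mathcal G-W$ is obtained by deleting the vertices of $W$. When a graph is written as a path, all other variables are isolated.

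**Rules.** We use the standard equivalent form of do-calculus in which each variable $v$ receives an extra parent $I_v$ (Pearl, 1995; Dawid, 2002). For disjoint sets $\mathbf A,\mathbf B,K,W$, with separation evaluated in $\mathcal G-W$, the rules are

$$
\begin{aligned}
\mathcal R1:&\quad P(\mathbf a\mid \mathrm{do}(\mathbf w),\mathbf b,\mathbf k)=P(\mathbf a\mid \mathrm{do}(\mathbf w),\mathbf k) &&\text{if } \mathbf A\perp \mathbf B\mid K,\\
\mathcal R2:&\quad P(\mathbf a\mid \mathrm{do}(\mathbf w,\mathbf b),\mathbf k)=P(\mathbf a\mid \mathrm{do}(\mathbf w),\mathbf b,\mathbf k) &&\text{if } \mathbf A\perp I_{\mathbf B}\mid \mathbf B,K,\\
\mathcal R3:&\quad P(\mathbf a\mid \mathrm{do}(\mathbf w,\mathbf b),\mathbf k)=P(\mathbf a\mid \mathrm{do}(\mathbf w),\mathbf k) &&\text{if } \mathbf A\perp I_{\mathbf B}\mid K.
\end{aligned}
$$

An instance of a rule is *common* to a collection $\mathcal C$ if its condition holds in every graph of $\mathcal C$. It is *elementary* if $\mathbf A=\{u\}$ and $\mathbf B=\{v\}$, and we then denote it by $(u,v,K,W)$.

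### 2.2 Derivations in a Collection of Graphs

Variables have finite, unspecified state spaces. Expressions are built from probability terms by products, quotients and sums. A variable may carry several summation indices, as in the frontdoor formula.

A *derivation* rewrites an expression in finitely many steps. Each step is a rule instance or a standard manipulation: marginalization, the chain rule, Bayes' rule, or a rearrangement of sums and products. These are equalities and may be used in either direction.

**Definition 1 (ICD; Yvernes et al., 2026).** A query is *identifiable by common derivation* in $\mathcal C$ if some derivation, all of whose rule instances are common to $\mathcal C$, rewrites it into a do-free expression.

To refute ICD, Yvernes et al. (2026) exhibit a further graph in which all common instances hold. We extend this idea by dropping the requirement that the witness come from a graph.

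**Definition 2 (Conforming family).** A *family* on $\mathcal V$ assigns a strictly positive distribution $P(\cdot\mid\mathrm{do}(\mathbf w))$ on $\mathcal V\setminus W$ to every $W\subseteq\mathcal V$ and every value $\mathbf w$. It *conforms* to $\mathcal C$ if it satisfies the equality of every rule instance common to $\mathcal C$.

**Lemma 1.**

1. *If a query is ICD in $\mathcal C$, then any two conforming families with the same observational distribution agree on it.*
2. *A family that satisfies all common elementary instances conforms to $\mathcal C$.*

*Proof.* Every step of a common derivation preserves the value of the expression in a conforming family. This gives item 1.

For item 2, a separation persists when vertices are deleted from both the graph and the conditioning set. A common instance of $\mathcal R2$ or $\mathcal R3$ is therefore a chain of common instances that move the elements of $\mathbf B$ into $W$ one at a time. For $\mathcal R1$, weak union splits $\mathbf B$. In all three cases, weak union and the chain rule then split $\mathbf A$. ∎

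## 3 Undecidability of Identifiability by Common Derivation

**Theorem 1.** *There are a constant $k$ and an algorithm that maps each program $e$ to a collection $\mathcal C_e$ of at most $k$ DAGs, on one finite set of observed variables containing $X,Y,Z$, with the following properties.*

1. *In every graph of $\mathcal C_e$, either $Y$ is isolated or $\{Z\}$ satisfies the backdoor criterion for $(X,Y)$.*
2. *If $e$ halts with output $1$, then a common derivation proves*
$$P(y\mid\mathrm{do}(x))=\sum_z P(y\mid x,z)P(z).\tag{1}$$
3. *If $e$ halts with output $0$, then two families conforming to $\mathcal C_e$ have the same observational distribution and different values of $P(y\mid\mathrm{do}(x))$.*

By item 1, $\{Z\}$ satisfies the adjustment criterion (Perković et al., 2018) in every graph. Thus ICA and IG hold for every $e$, and (1) is always a correct formula.

**Corollary 1 (Undecidability of ICD).** *ICD is undecidable, even on the collections of Theorem 1. It is $\Sigma^0_1$-complete under many-one reductions.*

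*Proof.* The set of programs $e$ for which ICD holds in $\mathcal C_e$ contains those with output $1$. By Lemma 1, it contains none with output $0$. It is recursively enumerable, because derivations can be listed and checked. The programs with output $1$ and those with output $0$ are effectively inseparable. Any recursively enumerable set separating them is therefore creative, hence many-one complete (Rogers, 1967). ∎

The following example indicates where the computation enters.

**Example 1.** Yvernes et al. (2026) separate ICA from ICD with the graphs $Z\leftarrow X\to Y$ and $X\leftarrow Z\to Y$. In both, the difference between the two sides of (1) is
$$\sum_z\big[P(z\mid\mathrm{do}(x))-P(z)\big]\,P(y\mid \mathrm{do}(x),z).$$
It vanishes in the second graph because the bracket is zero. It vanishes in the first because the last factor does not depend on $z$. In our collections, common rules turn this difference into longer and longer products of conditional probabilities. These products follow the run of $e$, and a bracket that is zero in every graph appears if $e$ outputs $1$.

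## 4 From Computations to Collections of Graphs

We first encode computations by walks in a digraph. We then translate moves on walks into derivations, construct the two families, and pass to a bounded collection of DAGs.

### 4.1 Walk Systems

The digraph below is not a causal graph, so we write its arcs as $A\triangleright B$.

**Definition 3 (Walk system).** A *walk system* $H$ is a finite digraph whose vertex set $O$ is partitioned into layers $L_i$, $i\in\mathbb Z_m$. Here $m$ is a positive multiple of $20$, and every arc goes from some $L_i$ to $L_{i+1}$. The following vertices are distinguished.

- Each $L_i$ contains a vertex $S_i$ with no predecessor, and a vertex $Q_i$ whose only predecessor is $S_{i-1}$.
- Some vertices are *hinges*. Every $Q_i$ is a hinge. Every other hinge in $L_i$ has exactly the predecessors $S_{i-1}$ and $Q_{i-1}$.
- Among the hinges other than the $Q_i$, some are *terminal*, and $Z\in L_{-1}$ is a non-terminal one.
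- A vertex $Y\in L_0$ satisfies $Z\triangleright Y$ and has no successor.

In particular, $Y$ is neither a hinge nor $S_0$. Distances between layers are measured in the cycle $\mathbb Z_m$.

A *walk* is a nonempty sequence $o_1\triangleright\dots\triangleright o_n$, which may wind around the layers many times. A *triple* is a walk with three vertices. Two walks are *equivalent* if they are connected by the following moves:

- **(M1)** Replace one vertex, other than the first and the last, so that the result is a walk.
- **(M2)** If the first vertex is a hinge, put one of its predecessors in front of it; or undo such a move.

Let $\mathcal W$ be the equivalence class of the walk $ZY$. The system is *accepting* if some walk of $\mathcal W$ starts with a terminal hinge. It is *rejecting* if $\mathcal W$ is finite and none of its walks contains a terminal hinge.

**Proposition 1.** *There are a constant $d$ and an algorithm that maps each program $e$ to a walk system $H_e$ with at most $d$ vertices per layer. The system is accepting if $e$ outputs $1$ and rejecting if $e$ outputs $0$.*

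*Proof sketch.* A walk spells a configuration of a fixed universal machine. Moves (M1) perform transitions, moves (M2) extend the tape, and the layers store the input. The full proof is in Appendix A.1. ∎

### 4.2 From Moves to Derivations

Fix a walk system. The causal variables are $\mathcal V=O\cup\{X\}$.

**Definition 4 (Admissible graph).** An ADMG on $\mathcal V$, or on a larger set, is *admissible* if the following hold.

- **(A1)** For every triple $ABC$, we have $A\perp C\mid B$ in $\mathcal G-X$.
- **(A2)** For every hinge $C$ and every $B\triangleright C$, we have $C\perp I_X\mid B$. No terminal hinge is a descendant of $X$.
- **(A3)** Either $Y$ is isolated or $\{Z\}$ satisfies the backdoor criterion for $(X,Y)$.

**Proposition 2.** *If the system is accepting, then (1) has a derivation that holds in every admissible graph.*

*Proof.* Write $P_x(\cdot)$ for $P(\cdot\mid\mathrm{do}(x))$. For a walk $\omega$ with $n$ vertices that ends in $Y$, let $a_j$ range over the values of its $j$-th vertex, with $a_n=y$. Put
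$$
\Phi(\omega)=\sum_{a_1,\dots,a_{n-1}}P_x(a_1)\prod_{j<n}P_x(a_{j+1}\mid a_j),\qquad
\Psi(\omega)=\sum_{a_1,\dots,a_{n-1}}P(a_1)\prod_{j<n}P_x(a_{j+1}\mid a_j).
$$
For a triple $ABC$, condition (A1) and $\mathcal R1$ give
$$\sum_bP_x(b\mid a)P_x(c\mid b)=\sum_bP_x(b\mid a)P_x(c\mid a,b)=P_x(c\mid a).$$
Using this identity forwards for the old middle vertex and backwards for the new one performs (M1), on both $\Phi$ and $\Psi$.

For a hinge $C$ and $B\triangleright C$, we have
$$\sum_bP_x(b)P_x(c\mid b)=P_x(c),\qquad \sum_bP(b)P_x(c\mid b)=\sum_bP(b)P(c\mid b)=P(c),$$
where the second identity uses (A2) and $\mathcal R3$. These perform (M2) on $\Phi$ and on $\Psi$.

Let $\omega\in\mathcal W$ start with a terminal hinge. By (A2), one application of $\mathcal R3$ rewrites $\Phi(\omega)$ as $\Psi(\omega)$. Hence
$$P_x(y)=\Phi(ZY)=\dots=\Phi(\omega)=\Psi(\omega)=\dots=\Psi(ZY)=\sum_zP(z)P_x(y\mid z).$$
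Finally, (A3) and $\mathcal R2$ replace $P_x(y\mid z)$ by $P(y\mid x,z)$. ∎

### 4.3 From Rejection to Conforming Families

In the rejecting case we must exclude every derivation, including those that intervene on variables other than $X$. We use enough admissible graphs to keep the common instances under control.

A *probe* is an admissible ADMG on $\mathcal V$ of one of two kinds:

- In a *local* probe, all non-isolated vertices of $O$ lie in ten consecutive layers.
- A *long* probe has the form $v\Rightarrow u$, where $u,v\in O$ are at least three layers apart.

**Proposition 3.** *If the system is rejecting, then two families conform to the collection of all probes, have the same observational distribution, and differ on $P(y\mid\mathrm{do}(x))$.*

*Proof sketch.* The finite class $\mathcal W$ gives small matrices that respect the moves and do not annihilate the walk $ZY$. We turn them into two perturbations of the uniform distribution. The probes show that every common elementary instance has one of a few forms, all of which the resulting families satisfy. The full proof is in Appendix A.2. ∎

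### 4.4 A Bounded Collection of DAGs

**Proposition 4.** *From a walk system with at most $d$ vertices per layer, one can compute a collection of admissible DAGs on a larger variable set, whose number is bounded in terms of $d$ alone. If the system is rejecting, the conclusion of Proposition 3 holds for this collection.*

*Proof sketch.* Probes with the same pattern are merged. Each bidirected edge is then replaced by an observed parent, which we realize as a noisy copy of the original variables. The full proof is in Appendix A.3. ∎

*Proof of Theorem 1.* Apply Proposition 4 to the system $H_e$ of Proposition 1. Item 1 is (A3), item 2 follows from Proposition 2, and item 3 follows from Proposition 4. ∎

## 5 Discussion

### 5.1 Consequences for Identification Procedures

**Corollary 2.** *The following hold already for collections of at most $k$ DAGs that satisfy ICA.*

1. *No computable function of the number of variables bounds the size of a shortest common derivation, when one exists.*
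2. *Every terminating procedure that is sound for ICD misses some query that is ICD.*
3. *Failure of ICD has no sound and complete system of finite, mechanically checkable certificates.*

*Proof.* A computable bound would decide ICD by exhaustive search. A terminating, sound and complete procedure would decide it directly. Complete certificates would decide it by parallel enumeration of derivations and certificates. Each contradicts Corollary 1. ∎

An explicit list of graphs always has an efficient atomically complete calculus: test each rule instance in each graph. Atomic completeness therefore settles which steps are allowed, but does not settle whether they lead to a do-free expression.

Searches in the style of Hyttinen et al. (2015) and Tikka et al. (2021) maintain a set of individually identified terms. They terminate because there are finitely many terms. Item 2 shows that, over collections, they are strictly weaker than Definition 1. The derivation of Proposition 2 illustrates the difference: it expands and contracts products without identifying their factors.

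### 5.2 Scope of the Result

The theorem does not depend on a narrow list of probability manipulations. Item 2 of Theorem 1 uses only marginalization, the chain rule and rearrangement. Item 3 excludes derivations that use any identities valid for all positive families.

The conclusions also hold for every collection of admissible graphs that contains $\mathcal C_e$, since adding graphs only removes common instances. In particular, they hold for the abstraction consisting of all DAGs that satisfy the constraints (A1)–(A3).

Our constant $k$ is large and has not been optimized. With a single maximal graph, ICD reduces to ordinary identification (Yvernes et al., 2026). We leave the case of two graphs open. We also make no undecidability claim for particular abstractions such as cyclic cluster graphs, or for state spaces of a fixed size.

## 6 Conclusion

Whether do-calculus can identify an effect uniformly over a finite collection of graphs is undecidable. The difficulty remains when the graphs are boundedly many, have no hidden variables, and share an adjustment set. A complete algorithm for a causal abstraction must therefore exploit structure beyond the ability to test individual rules. Finding general conditions on a collection that restore decidability is a natural next problem.

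## A Proofs of Section 4

### A.1 Proof of Proposition 1

The passage from machines to symmetric rewriting follows Post (1947). The simulation of rewriting by single-vertex changes in a walk is adapted from Wrochna (2018).

**The machine.** Fix a deterministic Turing machine whose tape has cells $-1,-2,\dots$. It starts at cell $-1$ in state $q_0$ and never leaves the tape. It reads a program up to the first blank, ignores the initial contents of all later cells, and simulates the program. On output $0$ it halts. On output $1$ it enters a state $q_+$, used for no other purpose, and moves left forever.

Given $e$, pad it with at least one blank to a length $m$ divisible by $20$. Write the result periodically along the tape. Let $w_j$ be the initial symbol of cell $j$, which depends only on $j$ modulo $m$.

**Rewriting.** The symbols are the tape symbols, head symbols $[q,a]$, request symbols $!_q$, and four markers $\vdash,\#,\diamond,\dashv$. A *word* starts with $\vdash\#$ and ends with $\dashv\dashv$. Its positions are numbered so that the last two are $0$ and $1$.

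A rule at position $j$ rewrites the symbols at $j$ and $j+1$, and may not involve the first two symbols of the word. With $b$ ranging over tape symbols, the rules are
$$
\begin{array}{ll}
[q,a]\,b\to a'\,[q',b] & \text{for a transition }(q,a)\mapsto(q',a',\text{right}),\\
b\,[q,a]\to[q',b]\,a',\quad \diamond\,[q,a]\to\ !_{q'}\,a' & \text{for a transition }(q,a)\mapsto(q',a',\text{left}),\\
\#\dashv\ \to\ !_{q_0}\dashv, &\\
\#\ !_q\to\diamond\,[q,w_{j+1}] & \text{for }q\ne q_+.
\end{array}
$$
There is also a *growth step*. It replaces a prefix $\vdash\#\,h$ by $\vdash\#\#\,h$ when $h$ is $\dashv$ or a request symbol.

The run from $\vdash\#\dashv\dashv$ reaches $\vdash\#\diamond[q_0,w_{-1}]\dashv\dashv$ in four steps and then simulates the machine. If $e$ outputs $1$, it reaches a word starting with $\vdash\#\,!_{q_+}$. If $e$ outputs $0$, it stops at a word $\sigma$ that does not contain $!_{q_+}$.

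Call a head symbol, a request symbol, or a factor $\#\dashv$ *active*. Every step preserves the number of active factors. A word with exactly one active factor admits at most one forward step. Hence, if $e$ outputs $0$, every word connected to the initial one by forward and backward steps runs forward to $\sigma$. Forward steps never shorten a word or remove $!_{q_+}$. All these words therefore have length at most $|\sigma|$ and avoid $!_{q_+}$.

**The digraph.** Each vertex has a set of left labels and a set of right labels. Layer $L_j$ contains the following vertices.

- *Plain* vertices $(a,b)$ have left label $a$ and right label $b$. Here $a$ is a symbol, and $b$ is a symbol or the name of a rule at position $j+1$. We omit those with $b$ equal to $\vdash$ or $\#$, except $S_j=(\vdash,\#)$ and $Q_j=(\#,\#)$.
- For each rule $r:ab\to a'b'$ at position $j$, there are three *auxiliary* vertices
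$$r^1=(\{a,r\},\{b\}),\qquad r^2=(\{r\},\{b,b'\}),\qquad r^3=(\{r,a'\},\{b'\}).$$

For $A\in L_j$ and $B\in L_{j+1}$, put $A\triangleright B$ when a right label of $A$ is a left label of $B$ and they are not both auxiliary. Then delete the arcs $Q_j\triangleright Q_{j+1}$ and all arcs out of $Y=(\dashv,\dashv)\in L_0$.

The hinges are the $Q_j$ and the vertices $(\#,h)$ with $h$ equal to $\dashv$ or a request symbol. The terminal ones are the vertices $(\#,!_{q_+})$, and $Z=(\#,\dashv)\in L_{-1}$. No rule has $\#$ or $\vdash$ as a second symbol, so the predecessors are as Definition 3 requires. The size of a layer is bounded in terms of the fixed machine.

**Steps give moves.** Represent each word of the run by the walk of its consecutive pairs. The initial word gives $S_{-2}ZY\in\mathcal W$. A growth step is three moves (M2): delete $S$, prepend $Q$, prepend $S$.

A rule $r:ab\to a'b'$ in the context $s\,ab\,t$ is simulated by moves (M1):
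$$
\begin{aligned}
(s,a)(a,b)(b,t)&\sim(s,a)\,r^1\,(b,t)\sim(s,r)\,r^1\,(b,t)\sim(s,r)\,r^2\,(b,t)\sim(s,r)\,r^2\,(b',t)\\
&\sim(s,r)\,r^3\,(b',t)\sim(s,a')\,r^3\,(b',t)\sim(s,a')(a',b')(b',t).
\end{aligned}
$$
The vertex $(s,a)$ is not first, because the rule avoids the first two symbols. If $(b,t)=Y$, then $b=b'$ and this vertex does not change.

Thus, if $e$ outputs $1$, some walk of $\mathcal W$ has a terminal hinge in second place. Deleting its first vertex shows that $H_e$ is accepting.

**Moves give steps.** Every walk of $\mathcal W$ starts with a hinge or some $S_j$. To decode it, first prepend the appropriate $S_j$ if it starts with a hinge. Consecutive vertices share exactly one label. Read these labels in order, with $\vdash$ in front and $\dashv$ at the end. A rule name $r:ab\to a'b'$ is always followed by $b$ or $b'$. Replace it by $a$ if it is followed by $b$, and by $a'$ otherwise.

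A move (M2) leaves the decoded word unchanged, or performs or undoes a growth step. A move (M1) can alter a shared label only when the fixed neighbour has two labels on that side. There are two possibilities:

- The left neighbour is $r^2$. The decoded word changes between $ab$ and $a'b'$.
- The right neighbour is $r^1$ or $r^3$. The decoded word is unchanged, or changes between $ab$ and $a'b'$.

These two changes involve disjoint pairs of positions. Each pair starts at a position that carries a rule name before or after the move, so it avoids the prefix $\vdash\#$.

Every decoded word is therefore connected to the initial word by steps. If $e$ outputs $0$, these words have bounded length and avoid $!_{q_+}$. So $H_e$ is rejecting. ∎

### A.2 Proof of Proposition 3

Throughout this section the system is rejecting.

#### A.2.1 Matrices

Extracting a finite algebraic model from a halting computation is a classical device for word problems (see Gurevich and Lewis, 1984). We also need the matrices to be small.

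**Lemma 2.** *There is an $N$ such that, for every $\varepsilon\in(0,1)$, there are $N\times N$ matrices $M_{AB}$ for the arcs and row vectors $\beta_A$ for the vertices, with entries in $[0,\varepsilon]$, satisfying the following.*

1. *For triples $ABC$, the product $M_{AB}M_{BC}$ depends only on $A$ and $C$.*
2. *$\beta_C=\beta_BM_{BC}$ if $C$ is a hinge and $B\triangleright C$, and also if $(B,C)=(Z,Y)$.*
3. *$\beta_Y\neq0$.*
4. *For a terminal hinge $T$, the vector $\beta_T$ and the matrices of all arcs at $T$ vanish.*

*Proof.* Let $\Pi$ be the finite set of nonempty prefixes of walks in $\mathcal W$. Equivalent walks have the same last vertex, and remain equivalent when a vertex is appended. So $\Pi$ is a union of equivalence classes.

Take one basis vector $\mathbf e_{[\pi]}$ per class in $\Pi$, and let $\lambda(\pi)$ be the largest number of vertices of a walk in that class. Put $\langle\pi\rangle=\varepsilon^{\lambda(\pi)}\mathbf e_{[\pi]}$ for $\pi\in\Pi$, and $\langle\pi\rangle=0$ for all other walks.

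Define $M_{AB}$ by $\langle\pi\rangle M_{AB}=\langle\pi B\rangle$ for $\pi$ ending in $A$, and let it annihilate the other basis vectors. This is consistent, because $\pi B\in\Pi$ implies $\pi\in\Pi$. Its entries are at most $\varepsilon$, because $\lambda(\pi B)\geq\lambda(\pi)+1$.

Put $\beta_A=\langle A\rangle$ for $A\ne Y$, and $\beta_Y=\langle ZY\rangle$. Item 1 follows from (M1). Item 2 follows from (M2) and the definition of $\beta_Y$. Item 3 holds because $ZY\in\Pi$, and item 4 because no walk of $\Pi$ contains a terminal hinge. ∎

#### A.2.2 Distributions

Let $J\subseteq\mathbb Z_m$. We call the layers in $J$, and their vertices, *cut*. Two vertices are *linked* if they lie in a run of at most three consecutive uncut layers. We say that $A$ is *upstream* of $B$ if a walk with at least one arc leads from $A$ to $B$.

**Lemma 3.** *There is a finite set $D$ and, for each $\theta\in\{0,1\}$ and each $J$, a strictly positive distribution $q^\theta_J$ on $D^O$ with the following properties. We write $q^\theta=q^\theta_\emptyset$.*

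- **(a)** *Two disjoint sets with no link between them are independent.*
- **(b)** *The marginal on a set $U$ depends on $J$ only through the cut vertices and the links within $U$.*
- **(c)** *The predecessors of any vertex $B$ are independent of its successors given $B$.*
- **(d)** *Each terminal hinge is uniform and independent of all other vertices.*
- **(e)** *If $\rho$ is upstream of every member of a set $U$ of hinges, then $q^1(U\mid\rho)=q^0(U\mid\rho)$.*
- **(f)** *$q^1(Y\mid Z)=q^0(Y\mid Z)$, but $q^1(Y)\ne q^0(Y)$.*

*Proof.* Let $D=\{-1,1\}^N$. All densities and integrals refer to the uniform distribution. For fixed $\theta$, define
$$\mu_A(a)=1+\theta\beta_A\cdot a,\qquad \kappa_{AB}(a,b)=1+\big(\theta\beta_B+(a-\theta\beta_A)M_{AB}\big)\cdot b .$$
A density $1+\gamma\cdot b$ has mean $\gamma$. Therefore
$$\int\mu_A\kappa_{AB}\,da=\mu_B,\qquad \int\kappa_{AB}\kappa_{BC}\,db=1+\big(\theta\beta_C+(a-\theta\beta_A)M_{AB}M_{BC}\big)\cdot c,$$
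and the last expression does not depend on $B$.

Call a set of vertices a *face* if it is contained in a walk with at most three vertices. Give such walks the densities $\mu_A$, $\mu_A\kappa_{AB}$ and $\mu_A\kappa_{AB}\kappa_{BC}$. By the identities above, this prescribes one density for each face, consistently under marginalization.

We use the decomposition of Hoeffding (1948). Every function on $D^U$ is uniquely a sum of components indexed by the sets $F\subseteq U$. The component for $F$ depends only on the variables in $F$ and has mean zero in each of them. Marginalizing to a subset keeps exactly the components indexed within that subset. The prescribed densities thus determine a component $h_F$ for each face $F$, and $h_F\to0$ as $\varepsilon\to0$ when $F\ne\emptyset$.

For any $F\subseteq O$, let $F_1,\dots,F_n$ be its connected components under linking. Put $g_F=\prod_l h_{F_l}$ if $F$ has no cut vertex and every $F_l$ is a face. Put $g_F=0$ otherwise. Define
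$$q^\theta_J=\sum_{F\subseteq O}g_F .$$
Since $g_\emptyset=1$, these are all strictly positive densities for small $\varepsilon$. The marginal on $U$ is $\sum_{F\subseteq U}g_F$, which gives (a) and (b).

Within three consecutive uncut layers, all vertices are linked. We obtain the following characterization.

$(*)$ *On a subset of three consecutive uncut layers, the marginal of $q^\theta_J$ is the only function that is a sum of functions of faces and has the prescribed marginal on every face.*

For (c), the claim follows from (a) if one of the three layers is cut. Otherwise, let $A$ range over the predecessors of $B$ and $C$ over its successors, and consider
$$\Big(\mu_B+\sum_A(\mu_A\kappa_{AB}-\mu_B)\Big)\Big(1+\sum_C(\kappa_{BC}-1)\Big).$$
This is a sum of functions of faces. Integrating out any $A$ or $C$ removes its summand, so the marginals on faces are the prescribed ones. By $(*)$ it is the joint density, and its product form proves (c).

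For (d), item 4 of Lemma 2 shows that no prescribed density depends on the value of a terminal hinge. Hence $g_F=0$ whenever $F$ contains one.

By item 2 of Lemma 2, $\kappa_{BC}$ does not depend on $\theta$ when $C$ is a hinge or $(B,C)=(Z,Y)$. Together with $\beta_Y\ne0$, this gives (f).

For (e), note that $\mu^0_\rho=1$. By Definition 3, every face in $U\cup\{\rho\}$ lies in a walk with at most three vertices that starts at $\rho$ and continues through hinges. Hence $\mu^1_\rho\,q^0(\rho,U)$ is a sum of functions of faces, and it has the marginals prescribed for $\theta=1$. By $(*)$ it equals $q^1(\rho,U)$. ∎

#### A.2.3 The Common Instances

From now on, "common" refers to the collection of probes. Write $K^\circ=K\cap O$, and let $J(W)$ be the set of layers that meet $W\setminus\{X,Y\}$.

We use one observation repeatedly. Suppose that a probe is a path $v\Rightarrow\cdots u$ which avoids $W$ and is open given $K$. Then it violates all three rules for $(u,v,K,W)$. The directed edge at $v$ violates $\mathcal R1$ and $\mathcal R3$, and the bidirected edge violates $\mathcal R2$.

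**Lemma 4.** *Let $(u,v,K,W)$ be a common elementary instance of any rule, with $u,v\in O$.*

1. *The vertices $u$ and $v$ are two layers apart. Let $L_i$ be the layer between them.*
2. *If $i\notin J(W)$, then $K\cap L_i$ is a single vertex $B$. Moreover, $K$ misses the layers at distance $2$ and $3$ from $i$, and every vertex of $K\cup\{u,v\}$ in $L_{i\pm1}$ is joined to $B$ by an arc.*
3. *For each $\theta$,*
$$q^\theta_{J(W)}(u\mid v,K^\circ)=q^\theta_{J(W)}(u\mid K^\circ)=q^\theta_{J(W\cup\{v\})}(u\mid K^\circ).$$

*Proof.* In every graph used in this proof, $X$ is isolated, so only (A1) needs checking. If $u$ and $v$ are not two layers apart, then $v\Rightarrow u$ is a probe. This gives item 1.

Let $o$ lie at distance $2$, $4$ or $5$ from layer $i$. Then $v\Rightarrow o\leftrightarrow u$ is a probe: its only vertices two layers apart are $u$ and $v$, and the collider $o$ is not in $L_i$. So $K$ misses these layers.

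*Suppose that $i\in J(W)$.* Let $U_v$ consist of the vertices of $K^\circ\cup\{v\}$ at distance $1$ or $3$ from layer $i$ on the side of $v$. Let $U_u$ be the rest of $K^\circ\cup\{u\}$. No link joins the two sets, because layer $i$ is cut and $K$ misses the layers at distance $2$, $4$ and $5$. Cutting the layer of $v$ changes neither the cut vertices nor the links within $U_u$. Item 3 follows from (a) and (b).

*Suppose that $i\notin J(W)$.* List $L_i\setminus\{Y\}$ as $B_1,\dots,B_n$. Since $Y$ is never the middle of a triple,
$$v\Rightarrow B_1\to\dots\to B_n\to u$$
is a probe. It avoids $W$, so $K$ meets $L_i$.

For distinct $B,B'\in L_i$, the graph $v\Rightarrow B\leftrightarrow B'\leftrightarrow u$ is a probe, because one conditioning vertex cannot open both colliders. So $K\cap L_i=\{B\}$. The graph $v\Rightarrow B\leftrightarrow u$ is a probe unless $B$ is joined by arcs to both $u$ and $v$. So it is joined to both.

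Now suppose that $o\in K$ lies at distance $1$ or $3$ from layer $i$ and is not joined to $B$ by an arc. Exactly one of $u,v$ is two layers from $o$. Call it $t$, and call the other $t'$. Consider
$$t\leftrightarrow B\leftrightarrow o\leftrightarrow t',$$
with a directed edge out of $v$ added alongside the edge at $v$. The pairs two layers apart are $\{t,t'\}$ and $\{t,o\}$. The first is separated by two colliders. The second is separated by the collider $B$, which is not the middle of any triple with end $o$. So this graph is a probe that violates the instance, a contradiction. This proves item 2.

By (a), the vertices of $K^\circ$ outside $L_{i-1}\cup L_i\cup L_{i+1}$ can now be dropped from the conditionals in item 3. By (c), each of them reduces to the conditional of $u$ given $B$ and the vertices of $K$ in the layer of $u$. By (b), cutting the layer of $v$ does not change this conditional. ∎

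**Lemma 5.** *Let $(u,v,K,W)$ be a common elementary instance of $\mathcal R2$ or $\mathcal R3$, with $u\in O$, $v\ne Y$ and $W\subseteq\{Y\}$. Then $q^1(u\mid K^\circ)=q^0(u\mid K^\circ)$.*

*Proof.* By (d), we may assume that $u$ is not terminal. For a non-terminal $o\in L_j$, define its *lead* $X\rightsquigarrow o$ to be
$$
\begin{array}{ll}
X\to o&\text{if }o\text{ is not a hinge},\\
X\to S_{j-1}\to Q_j&\text{if }o=Q_j,\\
X\to S_{j-2}\to Q_{j-1}\to S_{j-1}\to o&\text{if }o\text{ is another hinge}.
\end{array}
$$
For a hinge, the interior vertices of its lead are exactly the vertices upstream of it. Every lead is admissible, because each hinge on it comes after all its predecessors and no lead contains both $Z$ and $Y$. We distinguish three cases.

**Case 1: either $v=X$ and the rule is $\mathcal R2$, or $v\in O$ and $X\in K$.**

We use paths that start with $X\leftrightarrow$. When $v\in O$, we prefix them with $v\Rightarrow X$, which makes $X$ a conditioned collider. In these graphs $X$ has no child, so (A2) holds. The prefix does not affect (A1) or (A3), because $v\neq Y$ is adjacent to $X$ only.

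If $u\ne Y$, the path $X\leftrightarrow u$ gives a violating probe. So $u=Y$, and then $v\ne Z$ by Lemma 4. The path $X\leftrightarrow Z\to Y$ shows that $Z\in K$.

Suppose that some $o\in K^\circ\setminus\{Z\}$ lies within four layers of $Y$ and is not a predecessor of $Z$. Use the path
$$X\leftrightarrow o\leftrightarrow Z\leftrightarrow Y\quad\text{if }o\in L_{\pm2},\qquad X\leftrightarrow o\leftrightarrow Y\quad\text{otherwise}.$$
Condition (A1) holds because $oZY$ is not a triple, and (A3) holds because of the collider $o$. So the path gives a violating probe, and no such $o$ exists.

By (a) and (c), $q^\theta(Y\mid K^\circ)=q^\theta(Y\mid Z)$. Now apply (f).

**Case 2: $v=X$ and the rule is $\mathcal R3$.**

Let $U$ be $K\cup\{u\}$ with its terminal hinges removed. By (d), removing them does not change the conditional of $u$. Call $o\in U$ *exposed* if no interior vertex of its lead lies in $U$. For every $o\in U$, the first vertex of $U$ on its lead is exposed.

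If $u$ were exposed, its lead would violate the instance. So $u$ is a hinge, say $u\in L_j$, and the first vertex $\rho$ of $U$ on its lead is upstream of it. Let $U'$ consist of $\rho$ and all hinges in $U$ of which $\rho$ is upstream. If no vertex of $U\setminus U'$ is linked to $U'$, the claim follows from (a) and (e).

Otherwise, take such a vertex, and let $o$ be the first vertex of $U$ on its lead. Then $o$ is exposed and $o\notin U'$. Its lead lies in the layers $j-6,\dots,j+3$. We construct a violating probe.

Choose a vertex $B$ and a *tail* from $B$ to $u$ as follows. If $o$ is neither upstream of $u$ nor in $L_{j+2}$, take $B=u$ and the trivial tail. Otherwise, let $B$ be the last vertex of $K$ on the unique walk from $\rho$ to $u$. If $B\triangleright u$, the tail is $B\leftrightarrow u$. If not, then $B=S_{j-2}$ and $Q_{j-1}\notin K$, and the tail is $S_{j-2}\leftrightarrow Q_{j-1}\to u$.

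With either choice,
$$o\text{ is neither upstream of }B\text{ nor two layers after }B.\tag{2}$$
This is clear if $B=u$ or $o\in L_{j+2}$. In the remaining situation, $\rho$ and $o$ are distinct exposed vertices on the lead of $u$, in that order. This forces $o=S_{j-1}$ and $B\in\{S_{j-2},Q_{j-1}\}$, so (2) holds again.

Join the lead of $o$ to the tail by the edge $o\leftrightarrow B$. The two are disjoint because $o$ is exposed and outside $U'$. The result is a path from $X$ to $u$ that avoids $W$ and is open given $K$. In it, $o$ and $B$ have no children, and each is a collider on every subpath of which it is an interior vertex. We check admissibility.

- *(A1).* Triples with both ends on the lead, or both on the tail, are blocked by their middle vertex. For any other triple, an open path contains $o\leftrightarrow B$. Then either $o$ and $B$ are the two ends of the triple, or one is an end and the other the middle. The first alternative contradicts (2). The rest of the lead lies in layers before $o$, and the rest of the tail lies in layers after $B$. So the second alternative forces $o\triangleright B$, which also contradicts (2).
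- *(A2).* The descendants of $X$ lie on the lead, where the condition already holds. A path from $I_X$ to a hinge on the tail can be opened by one vertex only if that hinge is $B$ and that vertex is $o$. By (2), $o$ is not a predecessor of $B$.
- *(A3).* No edge points into $X$. If $Z$ is a descendant of $X$, then $o=Z$ and $Y$ is isolated.

The path is therefore a violating probe, a contradiction.

**Case 3: $v\in O$ and $X\notin K$.**

Here $J(W)=\emptyset$, so item 2 of Lemma 4 applies. We use its notation.

Suppose that $u$ is not a hinge, or that $u\in L_{i-1}$. Consider $v\Rightarrow X\rightsquigarrow u$. The interior of the lead lies in $L_{i-2}\cup L_{i-3}$, so the path is open given $K$. No predecessor of $v$ is on the lead, so (A2) holds even if $v$ is a hinge. Conditions (A1) and (A3) hold as for the lead, since $v\neq Y$. This is a violating probe.

Hence $u$ is a hinge in $L_{i+1}$. Since $v\triangleright B\triangleright u$, we get $B=Q_i$ and $v=S_{i-1}$. If some $o\in K\cap L_{i+1}$ were not a hinge, then $v\Rightarrow X\to o\leftrightarrow u$ would be a violating probe. So $K\cap L_{i+1}$ consists of hinges that are successors of $B$. By (a) and (c),
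$$q^\theta(u\mid K^\circ)=q^\theta(u\mid B,\,K\cap L_{i+1}),$$
and by (e) this does not depend on $\theta$. ∎

#### A.2.4 The Two Families

For $\theta\in\{0,1\}$, define $P^\theta(\cdot\mid\mathrm{do}(\mathbf w))$ as follows, independently of the value $\mathbf w$.

- If $X\notin W$, then $X$ is a fair coin independent of all other variables.
- The variables of $O\setminus W$ follow the marginal of $q^0$ if $W\subseteq\{Y\}$, and the marginal of $q^\theta_{J(W)}$ otherwise.

The observational distributions of $P^0$ and $P^1$ agree. By (f), the distributions $P^\theta(y\mid\mathrm{do}(x))=q^\theta(y)$ differ. By Lemma 1, it remains to verify each common elementary instance $(u,v,K,W)$.

If $u=X$, both sides equal $1/2$. If $u\in O$, we may drop $X$ from every conditioning set. Each side of the instance then equals $q^{\theta'}_{J(W)}(u\mid K^\circ)$, where $\theta'$ is the superscript used in that side's regime. For $v=X$ this is immediate, and for $v\in O$ it is item 3 of Lemma 4.

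The two superscripts can differ only if the rule is $\mathcal R2$ or $\mathcal R3$, $W\subseteq\{Y\}$ and $v\ne Y$. In that case Lemma 5 gives the equality. This proves Proposition 3. ∎

### A.3 Proof of Proposition 4

**Merging the probes.** Number the vertices of each layer by integers from $1$ to $d$. The *colour* of a vertex is its number together with its layer modulo $20$.

Assign to each local probe one window of ten layers that contains its non-isolated vertices of $O$. Its *pattern* records the start of the window modulo $20$, and its edges in terms of vertex numbers and offsets in the window. The number of patterns is bounded in terms of $d$.

For each pattern, take the union of the local probes with that pattern. Their windows are separated by at least ten layers, so the pieces meet only in $X$. A cycle, or a path with both ends in one piece, cannot enter another piece. In particular, the union is acyclic. Each admissibility condition concerns $X$ and at most three consecutive layers, hence at most one piece. The union is therefore admissible.

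Group the long probes $v\Rightarrow u$ by the colours of $v$ and $u$, and by which of the two has the smaller layer index in $\{0,\dots,m-1\}$. The union of a group is acyclic and leaves $X$ isolated, so only (A1) needs checking.

Suppose that both ends of a triple are non-isolated in such a union. They then have different colours and are not adjacent, and the middle vertex is isolated. Every path between the ends has an interior vertex with the colour of $u$. That vertex is a collider without children, so the path is blocked.

We have obtained boundedly many admissible ADMGs, and every probe is a subgraph of one of them. An instance common to these ADMGs is therefore common to the probes.

**Removing bidirected edges.** Add one observed variable for each unordered pair in $\mathcal V$, and list these as $\mathbf U=\{U_1,\dots,U_n\}$. In each merged graph, replace $a\leftrightarrow b$ by $a\leftarrow U_{\{a,b\}}\to b$. This preserves admissibility, and preserves the condition of every rule instance on $\mathcal V$.

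Add the following DAGs to the collection:

- the DAG with all edges from $\mathcal V$ to $\mathbf U$ and all edges $U_j\to U_l$ for $j<l$;
- the DAG with all edges $U_l\to U_j$ for $j<l$;
- for each colour class $\Gamma$, and for $\Gamma=\{X\}$, the DAG with all edges from $\mathbf U$ to $\Gamma$.

In the first two, every path between vertices of $\mathcal V$ has a collider whose descendants all lie in $\mathbf U$. In the others, the non-isolated vertices of $\mathcal V$ form one colour class or the set $\{X\}$. All of them are therefore admissible. The size of the collection is still bounded in terms of $d$, and the whole construction is effective.

Every ordered pair of distinct variables that involves $\mathbf U$ is now an edge in some graph. An edge $v\to u$ violates $\mathcal R1$ and $\mathcal R3$, and an edge $u\to v$ violates $\mathcal R2$. So every common elementary instance has $u,v\in\mathcal V$.

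**Extending the families.** Assume that the system is rejecting, and take $P^0,P^1$ from Proposition 3. Let $\Omega$ be the joint state space of $\mathcal V$. Let $\Lambda$ be the Markov matrix on $\Omega$ that resamples each coordinate uniformly, independently, with probability $\eta\in(0,1)$. It is invertible, and $\Lambda^{-1}$ tends to the identity as $\eta\to0$.

For $W\subseteq\mathcal V$, extend $P^\theta(\cdot\mid\mathrm{do}(\mathbf w))$ to a distribution $p$ on $\Omega$ by adding independent uniform coordinates for $W$. Choose one $\eta$ so small that $p\Lambda^{-n}$ is a strictly positive distribution for all these finitely many $p$.

Let each $U_j$ take values in $\Omega$. Draw $U_1$ from $p\Lambda^{-n}$. Then draw $U_2,\dots,U_n$, and finally the vector of original variables, by successive applications of $\Lambda$. Discard the coordinates $W$ of this last vector. The result is strictly positive and has the required marginal on $\mathcal V\setminus W$. For intervention sets that meet $\mathbf U$, use the uniform distribution.

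Consider a common elementary instance $(u,v,K,W)$.

- If $W$ meets $\mathbf U$, both sides are uniform.
- If $W\subseteq\mathcal V$ and $K$ meets $\mathbf U$, let $U_j$ be the member of $K\cap\mathbf U$ with the largest index. Both sides are the law obtained by applying the coordinate noise $n-j+1$ times to the $u$-coordinate of $U_j$.
- If $K,W\subseteq\mathcal V$, the instance is common to the probes, and it holds by Proposition 3.

By Lemma 1, both extended families conform to the collection. They still have the same observational distribution, and they still differ on $P(y\mid\mathrm{do}(x))$. ∎
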